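# A Polynomial–Exponential Dichotomy for the Primal-Dual Algorithm in One-Dimensional Convolutional Sparse Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Huang proposed one primal-dual algorithm for all convolutional sparse models, with an ergodic rate of $\mathcal O(1/\varepsilon)$. We determine when this rate improves to $\mathrm{poly}(N)\log(1/\varepsilon)$, for one-dimensional signals of length $N$, a fixed bank of finite real kernels, a smooth strongly convex loss and no further regularizer. The improvement holds exactly when, up to scalings, shifts and a common rational factor, either every kernel is $1$ or a binomial $1\pm z^a$, or the bank consists of two such binomials and their product. For every other bank, there are denoising instances and initial points that need $\Omega(1/\varepsilon)$ iterations with only $N=\mathcal O(\log(1/\varepsilon))$ samples, along a sequence $\varepsilon\to0$. For the bank $\{[1],[1,-2,1]\}$, such a lower bound on the primal-dual gap holds from every data-independent initial point.

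## Introduction

We study the convolutional sparse model

$$\min_{\beta\in\mathbb R^N}\;P(\beta)=f(\beta)+\sum_{i=1}^m\|k_i\star\beta\|_1. \tag{1}$$

The kernels $k_i$ are fixed, nonzero, real and finitely supported, and they absorb the regularization weights. The loss $f$ is $L$-smooth and $\alpha$-strongly convex, so any ill-conditioning that grows with $N$ is due to the kernels. The main example is **denoising**, $f(\beta)=\frac12\|\beta-\mathbf y\|^2$.

Xu and Huang (2017) solve such models with the iteration of (Condat 2013; Vũ 2013; Chambolle and Pock 2016), taking the step sizes from Young's inequality. They state an ergodic rate of $\mathcal O(1/\varepsilon)$ and a non-ergodic rate of $\mathcal O(1/\varepsilon^2)$ for every bank. These rates look pessimistic. The penalty is polyhedral, and the error bound of Hoffman (1952) is known to give linear convergence in such settings (Necoara, Nesterov, and Glineur 2019; Applegate et al. 2023). A linear rate is useful, however, only if its constant is moderate.

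The closest results that control this constant concern linear programming. Hinder (2023) treats totally unimodular matrices, and Cole et al. (2023) treat matrices of small circuit imbalance. These are sufficient conditions, and they do not say which kernels satisfy them. For general matrices, circuit imbalance is NP-hard to approximate; see (Ekbatani, Natura, and Végh 2021; Cole et al. 2023). The conditioning of a single banded Toeplitz matrix can be read from the zeros of its symbol (Amodio and Brugnano 1996). This does not settle the question either, because the $\ell_1$ penalty can activate an arbitrary subset of the rows of several such matrices.

We show that shift invariance allows a complete answer for (1). Our contributions are:

1. We list all banks whose independent row subsets are polynomially conditioned. Every other bank is exponentially ill-conditioned. No genericity or integrality is assumed. We know of no earlier classification of this kind.
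2. For the listed banks, the unmodified algorithm needs $\mathrm{poly}(N)\log(1/\varepsilon)$ iterations. For all others, in the worst case over initial points, the exponent in $\mathcal O(1/\varepsilon)$ cannot be lowered, even at the price of any polynomial factor in $N$.

## Tame and Wild Convolutional Sparse Models

Write each kernel as a polynomial $k_i(z)$ with $k_i(0)\ne0$. A **binomial** is a polynomial $1\pm z^a$ with $a\ge1$. An **elementary kernel** is a binomial or the constant $1$.

**Definition.** A bank is **tame** if there is a rational function $h$ such that the functions $k_i/(k_i(0)h)$ either

- are all elementary kernels (Type I), or
- all belong to $\{b,b',bb'\}$ for two binomials $b,b'$ (Type II).

Otherwise the bank is **wild**. In a tame bank, the ratio of any two kernels is proportional to a ratio of elementary kernels. Its zeros and poles are therefore simple and lie on the unit circle.

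**Total Variation** Every single kernel is tame. So is the fused LASSO bank $\{1,1-z\}$.

**Higher Orders** First- and second-order total variation together form the tame bank $(1-z)\{1,1-z\}$. A bank containing two difference operators whose orders differ by at least two is wild. The simplest case is sparse trend filtering, $\{[1],[1,-2,1]\}$.

**Box Filters** The bank $\{1,k\}$ is tame exactly when $k$ is proportional to $1+v+\dots+v^{\ell-1}$ for some $v=\pm z^a$; see the proof of Lemma 3.

**Compound Kernels** The bank $\{1-z^2,\,1-z^3,\,(1-z^2)(1-z^3)\}$ is tame. In contrast, $\{[1,1],[1,1,1],[1,2,2,1]\}$ is wild, although each of its pairs is tame: it fails the test of Lemma 6.

## The Primal-Dual Algorithm on Tame and Wild Models

### Preliminary

**Convolution** A kernel is applied at every position where it fits inside the signal, as in the fused LASSO. We identify vectors with polynomials and list the taps in the order in which they meet the signal. The stacked convolution matrix $C$ then has the rows $z^ak_i(z)$ for $0\le a<N-\deg k_i$. We assume $N>\max_i\deg k_i$. For a set $S$ of rows, let $C_S$ be the corresponding submatrix, and put

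$$\delta_N=\min\{\|C_S^{\top}\mathbf v\| : S\text{ is linearly independent},\ \|\mathbf v\|=1\}.$$

Unmarked norms are Euclidean.

**Duality** Let $\mathcal B_\infty$ be the unit $\ell_\infty$ ball. The dual objective is $D(\mu)=-f^*(-C^\top\mu)$ for $\mu\in\mathcal B_\infty$. The primal-dual gap is $P(\beta)-D(\mu)$, and $\beta^*$ is the minimizer of (1).

**The Algorithm** Let $\zeta=(\sum_i\|k_i\|_1^2)^{1/2}$, so that $\|C\|\le\zeta$. The iteration of (Xu and Huang 2017) is

$$\begin{aligned}\beta^{(t+1)}&=\beta^{(t)}-\frac{\nabla f(\beta^{(t)})+C^\top\mu^{(t)}}{L+\zeta},\\ \mu^{(t+1)}&=\Pi_{\mathcal B_\infty}\Big(\mu^{(t)}+\frac1\zeta C(2\beta^{(t+1)}-\beta^{(t)})\Big).\end{aligned}\tag{2}$$

We take $\mu^{(0)}\in\mathcal B_\infty$, and $L=1$ for denoising. The ergodic iterates are the averages over $t=1,\dots,T$. Implicit constants may depend on the bank, $L$ and $\alpha$.

### Classification and Complexity Bounds

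Our main result is the following.

**Theorem 1** (Classification)**.** *If the bank is tame, then $\delta_N=\Omega(N^{-d-1})$, where $d=\deg\gcd(k_1,\dots,k_m)$. If it is wild, then $\delta_N=\mathcal O(e^{-cN})$ for some $c>0$.*

The next two theorems show that $\delta_N^{-2}$ is the worst-case time scale of (2). The first follows the standard error-bound argument.

**Theorem 2** (Linear Rate)**.** *For $0<\varepsilon\le1/2$, the gap of iterate $T$ is at most $\varepsilon$ once $T$ exceeds*

$$\mathcal O\Big(\delta_N^{-2}\log\frac{N+\|\beta^{(0)}\|+\|\beta^*\|}{\varepsilon}\Big).$$

**Theorem 3** (Lower Bound)**.** *For every bank and every $N$, there are a denoising instance with $\|\mathbf y\|_\infty\le\sum_i\|k_i\|_1$ and an initial pair at distance $\mathcal O(1)$ from a saddle point such that*

$$P(\beta^{(T)})-P(\beta^*)\ge\delta_N^2/8\qquad\text{for all }1\le T\le\zeta/(3\delta_N^2).$$

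*The same holds for the ergodic iterates.*

Taking $\varepsilon_N=\delta_N^2/9$ in Theorem 3, we obtain the dichotomy.

**Corollary 1** (Dichotomy)**.** *For a tame bank, the bound of Theorem 2 holds with $N^{2d+2}$ in place of $\delta_N^{-2}$. For a wild bank, there are accuracies $\varepsilon_N=\mathcal O(e^{-2cN})$ for which denoising needs $\Omega(1/\varepsilon_N)$ iterations from some initial pair. In particular, no worst-case bound $\mathrm{poly}(N)\,\varepsilon^{-\gamma}$ with $\gamma<1$ holds for a wild bank.*

All proofs are in the supplementary material below.

## Two Examples

### Sparse Trend Filtering

Theorem 3 chooses the initial point. For a familiar wild bank this is unnecessary.

**Theorem 4** (Arbitrary Start)**.** *Consider denoising with the bank $\{[1],[1,-2,1]\}$ and $N=6J+5$, where $J\ge1$. There are two data vectors in $[-7,7]^N$ with the following property. For every common initial pair and every $1\le T\le4^{J-1}$, the gap of iterate $T$ is at least $4^{-J}/54$ on one of them. The same holds for the ergodic iterates.*

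Thus, with $95$ samples and the zero initialization, the gap can exceed $10^{-11}$ after $2\times10^8$ iterations.

### Directional Total Variation

The classification also gives lower bounds for images. Xu and Huang use a directional model with the kernels $\cos\theta\,\nabla_h+\sin\theta\,\nabla_v$ and $-\sin\theta\,\nabla_h+\cos\theta\,\nabla_v$. We allow any fixed positive weights.

**Corollary 2.** *Fix $\theta$ with $\sin\theta\cos\theta\ne0$. For this model on periodic $n\times n$ images, there are a denoising instance and an initial pair for which $\|\beta^{(t)}-\beta^*\|\ge\frac12\|\beta^{(0)}-\beta^*\|>0$ during $e^{\Omega(n)}$ iterations.*

### Discussion

The slow convergence is not caused by Young's inequality. The proof of Theorem 3 works for any primal step $\tau\le1$ and dual step $\sigma$, with horizon $1/(3\sigma\delta_N^2)$. Replacing $\zeta$ by the exact spectral norm therefore changes only a constant. The lower bounds concern iteration (2), and do not apply to interior-point methods, for example.

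## Conclusion

For one-dimensional models of the form (1), the worst-case time scale of the primal-dual algorithm is either polynomial or at least exponential in the signal length. An explicit factorization of the kernels decides which case occurs, independently of the regularization weights. We have not classified two-dimensional banks, and we do not know whether every wild bank is slow from the zero initialization.

## Supplementary Material

Rescaling kernels or deleting proportional copies changes $\delta_N$ by at most a constant factor. In the proof of Theorem 1 we therefore assume that the kernels are distinct and that $k_i(0)=1$.

### Proof of Theorem 1: Tame Banks

A *dependency* is a tuple $\eta=(\eta_i)$ of Laurent polynomials with $\sum_i\eta_ik_i=0$. A *circuit* is a nonzero dependency of minimal support. Dividing the kernels by $h$ changes neither notion. We claim that the moduli of the nonzero entries of a circuit differ by a factor of at most two.

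**Type I** This case is known (Ekbatani, Natura, and Végh 2021, Theorem 3.10), and the argument is short. Fix two rows $c,c'$ of a circuit. Some vector $\xi$ is orthogonal to its remaining rows but not to $c$. The orthogonality conditions have the form $\xi_a=\pm\xi_b$ or $\xi_a=0$. Their solutions are spanned by $\{0,\pm1\}$-vectors, so we may take $\xi$ to be such a vector. Then $\eta_c\langle c,\xi\rangle+\eta_{c'}\langle c',\xi\rangle=0$, and both inner products have modulus $1$ or $2$.

**Type II** Let $\eta_1b+\eta_2b'+\eta_3bb'=0$ be a circuit. Expand $\phi=\eta_1/b'$ and $\psi=\eta_2/b$ as formal Laurent series at zero, so that

$$\eta=(b'\phi,\ b\psi,\ -\phi-\psi).$$

Each entry of $\eta$ is a signed sum of two coefficients of $(\phi,\psi)$. Replace all coefficients of $\phi$ and $\psi$ by their signs. Zero entries of $\eta$ stay zero, and the formula still defines a nonzero dependency, now with entries in $\{0,\pm1,\pm2\}$. By minimality it is proportional to $\eta$. This proves the claim.

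**The Bound** Let $\mathbf v$ be supported on an independent set $S$, and let $p=C^\top\mathbf v$. Write $q=\gcd(k_i)=\sum_ia_ik_i$ with fixed polynomials $a_i$, and put $\nu=(a_ip/q)_i$.

Exact division by a fixed linear factor increases the norm by a factor $\mathcal O(N)$: run the division from the end at which the recursion has multiplier of modulus at most one. Hence $\|\nu\|_1=\mathcal O(N^{d+1/2})\|p\|$.

The difference $\mathbf v-\nu$ is a dependency. Every dependency is a sum of circuits whose nonzero entries agree with it in sign (Ekbatani, Natura, and Végh 2021, Lemma 2.1). Each of these circuits has a nonzero entry outside $S$, so the claim gives $\|\mathbf v-\nu\|_\infty\le2\|\nu\|_1$. Since $|S|\le N$,

$$\|\mathbf v\|\le3\sqrt N\,\|\nu\|_1=\mathcal O(N^{d+1})\|p\|.\qquad\square$$

### Proof of Theorem 1: Wild Banks

Throughout this section, **assume that $\delta_N$ is not $\mathcal O(e^{-cN})$ for any $c>0$**. We prove that the bank is tame.

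If $k_i=q\tilde k_i$ for all $i$, then $\delta_N(k)\le\|q\|_1\,\delta_{N-\deg q}(\tilde k)$. We may therefore assume $\gcd(k_i)=1$.

Call a nonzero real rational function *circular* if all its zeros and poles in $\mathbb C\setminus\{0\}$ have modulus one. Pairing conjugate roots shows that a circular $F$ satisfies

$$F(1/w)=\pm w^eF(w)\quad\text{for some }e\in\mathbb Z.\tag{3}$$

#### A Test on Minors

We use the polyphase decomposition of filter bank theory (Vaidyanathan 1993). Fix $n\ge1$ and put $w=z^n$.

**Lemma 1.** *Let $p_1,\dots,p_n$ be translates of kernels. Let $A(w)$ be the matrix whose rows are their coordinates in the basis $1,z,\dots,z^{n-1}$ over $\mathbb R[w^{\pm1}]$. Then $\det A$ is zero or circular.*

*Proof.* Suppose $\det A\not\equiv0$ vanishes at some $w_0\ne0$ with $|w_0|\ne1$. The rows $w^jp_s$, $j\in\mathbb Z$, are linearly independent. Let $W$ be their span. A null vector $\xi$ of $A(w_0)$ defines a nonzero functional $u(z^aw^j)=\xi_aw_0^j$ that vanishes on $W$. Since $\gcd(k_i)=1$, some translate $p$ of a kernel has $u(p)\ne0$.

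The ideal $\{\psi\in\mathbb R[w^{\pm1}]:\psi p\in W\}$ contains $\det A$. Let the polynomial $\psi$ generate it, with $\psi(0)\ne0$ and degree $e$. Applying $u$ gives $\psi(w_0)=0$. The rows $w^jp_s$ together with $p,wp,\dots,w^{e-1}p$ are independent.

For $J\in\mathbb Z$, divide to get $w^J=\chi\psi+\sum_{0\le j<e}c_jw^j$, where the exponents of $\chi$ lie between $0$ and $J$. Then

$$w^Jp=\chi\cdot(\psi p)+\sum_{0\le j<e}c_jw^jp$$

represents a vector of fixed norm by independent rows that lie in a window of length $n|J|+\mathcal O(1)$. Evaluating the division at $w_0$ gives $\max_j|c_j|=\Omega(|w_0|^J)$. Choose the sign of $J$ so that this grows, and translate the window into $[0,N)$. Then $\delta_N=\mathcal O(e^{-cN})$, a contradiction. $\square$

For a rational function $r$, let $r_l^+$ and $r_l^-$ be the coefficients of $z^l$ in its expansions at $0$ and at $\infty$. Define

$$r_{[a]}(w)=\sum_jr^+_{a+jn}w^j.$$

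Averaging over $n$-th roots of unity shows that $r_{[a]}$ is rational and that its expansion at infinity is $\sum_jr^-_{a+jn}w^j$.

**Lemma 2.** *Fix a kernel $k$ of the bank. Let $r^1,\dots,r^\ell$ be ratios of the form $k_i/k$, with repetitions allowed. For all $n$ and all integers $b_s,a_t$, the determinant $\det\big(r^s_{[b_s+a_t]}\big)_{s,t\le\ell}$ is zero or circular.*

*Proof.* If two of the $a_t$ are congruent modulo $n$, two columns are proportional. Otherwise, extend them to a complete residue system. The translates $z^ak$, with $a$ in this system, form a basis over $\mathbb R(w)$, and

$$z^{-b}rk=\sum_ar_{[b+a]}\,z^ak.$$

Replacing the elements $z^{a_t}k$ by the elements $z^{-b_s}r^sk$ multiplies the determinant of this basis by the stated minor. Apply Lemma 1 before and after the replacement. $\square$

#### Two Kernels

A *signed monomial* is $\pm z^a$ with $a\ge1$. Write $[\ell]_v=1+v+\dots+v^{\ell-1}$.

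**Lemma 3.** *The ratio $r$ of two kernels is a ratio of two elementary kernels.*

*Proof.* Write $r=p/q$ in lowest terms, with $p(0)=q(0)=1$. Steps 1–3 assume $q\ne1$. They apply equally to $1/r$ when $p\ne1$.

Put $\rho=r^+-r^-$. This two-sided sequence is nonzero and satisfies the recurrence $q\rho=0$, which can be run in both directions. Its support is thus unbounded on both sides. We have $r_l^+=0$ for $l<0$, and $r_l^-=0$ for large $l$.

*Step 1: $\rho$ is periodic.* Apply (3) to the $1\times1$ minors in Lemma 2. In any residue class modulo $n$, the sequence $r^+$ read upward from its first nonzero term equals, up to one sign, the sequence $r^-$ read downward from its last nonzero term.

Take $a$ large and $b<0$ with $\rho_a\rho_b\ne0$, and let $n=a-b$. Comparing first terms gives $|\rho_a|=|\rho_b|$. So $\rho$ eventually takes values in $\{0,\pm c\}$ for one $c>0$. By the recurrence, it is periodic on all of $\mathbb Z$. Let $Q$ be a period.

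For fixed $a$ and large $n\equiv1\pmod Q$, the same comparison shows that

$$(r_a^+,\rho_{a+1},\rho_{a+2},\dots)\quad\text{and}\quad(r_a^-,-\rho_{a-1},-\rho_{a-2},\dots)\tag{4}$$

agree up to one sign after leading zeros are deleted. For fixed $l$ and large $n\equiv0\pmod Q$, summing a geometric series gives

$$(1-w)\,r_{[l]}=r_l^+-wr_l^-.\tag{5}$$

The right side is $\rho_l$ for large positive $l$, and $w\rho_l$ for negative $l$.

*Step 2: $q$ is a geometric sum.* Enumerate the support of $\rho$ increasingly as $(l_j)$. Apply (4) at $a=l_j$ with $j$ large, and compare the first two nonzero terms:

$$l_{j+1}-l_j=l_{j-1}-l_{j-2},\qquad \rho_{l_{j+1}}/\rho_{l_j}=\rho_{l_{j-2}}/\rho_{l_{j-1}}.$$

All these ratios are $\pm1$. It follows that $M=l_{j+2}-l_j$ and $\rho_{l_{j+2}}/\rho_{l_j}$ do not depend on $j$. Thus $\rho$ is supported on two residue classes modulo $M$. Moreover, $r$ is a polynomial plus a monomial multiple of $(1-x)/(1-y)$, where $x,y$ are signed monomials and $\deg x<\deg y=M$. The gaps in the support alternate between $\deg x$ and $M-\deg x$.

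If the multiplicative group generated by $x$ and $y$ contains $-1$, then $1-x$ and $1-y$ are coprime, and $q=[2]_{-y}$. Otherwise this group is generated by one signed monomial $v$. Then $x=v^s$ and $y=v^\ell$ with $\gcd(s,\ell)=1$, and $q=[\ell]_v$.

In all cases $q$ is a geometric sum $[\ell]_v$. If $\ell\ge3$, the two gaps are unequal multiples of $\deg v$.

*Step 3: if $\ell\ge3$, every nonzero $r_a^+$ equals $\rho_a$.* Suppose that $r_a^+$ and $r_a^-$ are both nonzero. By (4), $r_a^-=\pm r_a^+$. The minus sign gives $\rho_a\ne0$ and $\rho_{a+j}=\rho_{a-j}$, which contradicts the unequal gaps.

So $r_a^+=r_a^-=\gamma\ne0$. Then $\rho_a=0$ and $\rho_{a+j}=-\rho_{a-j}$. Choose widely separated multiples $e_1,\dots,e_J$ of $Q$, and a much larger $e_0$ with $\rho_{a+e_0}\ne0$. Form the matrix with entries (5) at $l=a+e_i-e_j$, for $0\le i,j\le J$.

Its diagonal entries are $\gamma(1-w)$. Its other entries are $\rho_{a+e_0}$ in row $0$, $-w\rho_{a+e_0}$ in column $0$, and zero elsewhere. Its determinant is

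$$(\gamma(1-w))^{J-1}\big(\gamma^2(1-w)^2+Jc^2w\big).$$

For $Jc^2>4\gamma^2$ this is not circular, contradicting Lemma 2.

*Step 4: conclusion.* If $p$ and $q$ are both elementary, we are done. Otherwise, after inverting $r$ if necessary, $q=[\ell]_v$ with $\ell\ge3$. By Step 3, all nonzero coefficients $r^+_a$ have the same modulus. Also, $(1-v)p=(1-v^\ell)r$ is supported on two classes modulo $\ell\deg v$ that differ by a multiple of $\deg v$. Since $p(0)=1$, it follows that $p$ is a polynomial in $v$.

If $p=1$, then $r=(1-v)/(1-v^\ell)$. Otherwise Step 2, applied to $1/r$, gives $p=[\ell']_{v'}$ with $\ell'\ge2$ and $v'=\pm v^e$. If $\ell'\ge3$, then by symmetry $q$ is a polynomial in $v'$, so $e=1$. Three cases remain.

- If $v'=v$, then $r=(1-v^{\ell'})/(1-v^\ell)$, as required.
- If $v'=-v$, then $r=1-2v+\cdots$ has coefficients of unequal modulus, which is impossible.
- Suppose $e\ge2$ and $p=1\pm v^e$. The exponents $0,1,e,e+1$ occupy two classes modulo $\ell$, so $\ell$ divides $e$. The minus sign contradicts coprimality. The plus sign gives $v^e$ the coefficient $2$ in $r$, which is again impossible. $\square$

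#### Three Kernels

**Lemma 4.** *If $\prod_{i=1}^3(1-u_i)=\prod_{i=1}^3(1-v_i)$ for signed monomials $u_i,v_i$, then the two multisets are equal, or they are $\{u,-u,v^2\}$ and $\{v,-v,u^2\}$ with $\deg u\ne\deg v$.*

*Proof.* The polynomials $1-z^a$ are multiplicatively independent, as one sees at a primitive root of unity of the largest order. Hence all multiplicative relations among binomials are generated by the relations $(1-z^a)(1+z^a)=1-z^{2a}$.

Suppose the given relation uses the $a$-th one with multiplicity $n_a\in\mathbb Z$. Counting factors gives $\sum_an_a=0$. After cancellation, the number of factors on the two sides together is

$$\sum_a|n_a|+\sum_a|n_a-n_{a/2}|\le6,$$

where $n_{a/2}=0$ for odd $a$. If $(n_a)\ne0$, it takes both signs. The second sum is its total variation along the chains $a,2a,4a,\dots$, starting and ending at zero, and is therefore at least four. So one $n_a$ is $1$, one is $-1$, the rest vanish, and no factor has cancelled. $\square$

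Now take any sub-bank and divide it by one of its kernels of largest degree. By Lemma 3 and the identity $1/(1+x)=(1-x)/(1-x^2)$, every other kernel gives a ratio

$$(x\,|\,y):=\frac{1-x}{1-y},\qquad x\ne y\text{ signed monomials},\quad\deg x\le\deg y.$$

Put $\bar x=y/x$. Call the ratio *simple* if $\bar x=x$, in which case it equals $1/(1+x)$. The *denominators* of a simple ratio are $x^2$ and $-x$. Any other ratio has the single denominator $y$. If $v$ is a denominator of $r$, then $(1-v)r$ is elementary.

A *tail* of $r$ is a function $\sum_{j\ge0}(r^+_{b+j}/r_b^+)z^j$, where $b\ge0$ and $r_b^+\ne0$. We use $r$ itself and one further tail. If $\deg x<\deg y$, the further tail is $(\bar x\,|\,y)$. If $x=-y$, it is $1/(1-y)=(-y\,|\,y^2)$.

**Lemma 5.** *Let $F=(x\,|\,y)$ and $F'=(x'\,|\,y')$ be tails of two such ratios. Then one of the following holds:*

1. *they share a denominator;*
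2. *both are simple;*
3. *$x=x'$ or $\bar x=\bar x'$;*
4. *$(x',y')=(x^2,y^2)$ or $(x,y)=(x'^2,y'^2)$.*

*Proof.* The numerator degrees of the ratios do not exceed the denominator degrees, so $r_l^+=\rho_l$ for $l\ge1$. Take $n$ large and congruent to $1$ modulo a common period. Then $r_{[b]}=r_b^+F(w)$ and $r_{[b+1]}=r_b^+(F(w)-1)/w$, and likewise for $F'$. The $2\times2$ minor with $a_1=0$ and $a_2=1$ is a nonzero multiple of $(F-F')/w$. So $F-F'$ is zero or circular.

Assume $\bar x\ne\bar x'$. We have $F(1/z)=\bar xF(z)$, and likewise for $F'$, so $F\ne F'$. By (3), there is $\kappa=\pm z^e$, $e\in\mathbb Z$, with

$$(\bar x-\kappa)F=(\bar x'-\kappa)F'.$$

Both brackets are nonzero. They have the same lowest-order term, since $F(0)=F'(0)=1$. Their difference has order $\min(\deg\bar x,\deg\bar x')$, so $e$ is smaller than both degrees. Thus $Y=\bar x/\kappa$ and $X=\bar x'/\kappa$ are signed monomials, and

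$$(1-x)(1-y')(1-Y)=(1-x')(1-y)(1-X).$$

Apply Lemma 4. If the multisets are equal, then $\{x,y'\}$ meets $\{x',y\}$, so $x=x'$ or $y=y'$. Otherwise, up to exchanging $F$ with $F'$ and changing the signs of $u$ and $v$, there are three cases.

- $\{x,y'\}=\{u,-u\}$ and $\{x',y\}=\{v,-v\}$. The degree inequalities force $\deg u=\deg v$, which is excluded.
- $\{x,y'\}=\{u,-u\}$ and $\{x',y\}=\{v,u^2\}$. Since $\deg x'\le\deg y'$, we have $y=u^2=x^2$. Then $-x=y'$ is a shared denominator.
- $\{x,y'\}=\{u,v^2\}$ and $\{x',y\}=\{v,u^2\}$. Then $(x,y)$ is $(u,u^2)$, $(u,v)$ or $(v^2,u^2)$. The first gives alternative 2, and the others give alternative 4. $\square$

**Lemma 6.** *Two such ratios that are not both simple share a denominator.*

*Proof.* Suppose $r=(x\,|\,y)$ and $r'=(x'\,|\,y')$ are a counterexample.

*Case 1: one ratio, say $r$, is $(-y\,|\,y)$.* Compare $r$ with a tail $(x''\,|\,y'')$ of $r'$. Alternatives 2 and 4 are impossible. So the tail has denominator $y$, or $x''=-y$, or $x''=-y''$. In particular, a simple tail always has denominator $y$, and $r'$ is not simple.

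If $r'=(-y'\,|\,y')$, its simple tail gives $y=y'^2$. By symmetry $y'=y^2$, which is absurd. Otherwise the two tails of $r'$ give $x'=-y=\bar x'$, so $r'$ is simple after all.

*Case 2: $\deg x<\deg y$ and $\deg x'<\deg y'$.* Assume that $r$ is not simple. Lemma 5 says that the pairs $(x,\bar x)$ and $(x',\bar x')$ agree in a coordinate, or that one is the coordinatewise square of the other. The same holds for $(\bar x,x)$ and $(x',\bar x')$.

Suppose $r'$ is simple. A squaring relation gives either $x=\bar x$, or $x'=x^2=\bar x^2$ and hence $y=-x'$. Both are excluded. So $v=x'$ belongs to $\{x,\bar x\}$, and we have the tails

$$(v\,|\,y)\quad\text{and}\quad1/(1+v),\qquad y\ne v^2.\tag{6}$$

Suppose $r'$ is not simple. If both comparisons gave an agreement, or both gave a squaring, then $x=\bar x$ or $x'=\bar x'$. (Two squarings must have the same direction, because $y'=y^2$ and $y=y'^2$ are incompatible.) So there is one of each. After renaming, $(x',\bar x')=(x^2,\bar x^2)$ and $\bar x=x'$. With $v=x$, we have the tails

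$$(v\,|\,v^3)\quad\text{and}\quad(v^2\,|\,v^6).\tag{7}$$

It remains to exclude (6) and (7). In each tail, the coefficients of $1,v,v^2,\dots$ form a periodic sequence. Take a square matrix whose rows are windows of these sequences. Up to row and column scalings, its entries are $\rho^s_{b_s+a_t}$, where $\rho^s$ belongs to the ratio used in row $s$.

By (5), shifting $b_s$ and $a_t$ by multiples of the period multiplies by $w$ exactly those entries whose index becomes negative. Let $K$ be a large common period. We use two patterns.

- To multiply a single entry by $w$, shift its row by $-2K$, its column by $K$, and the other columns by $3K$.
- To multiply all entries above the diagonal by $w$, shift row $s$ by $2sK$ and column $t$ by $(1-2t)K$.

By Lemma 2, the resulting determinant must be zero or circular.

In (6), the tail $1/(1+v)$ has the window $(1,-1,1)$. If $\deg y\ne2\deg v$, then $(v\,|\,y)$ has the windows $(1,-1,0)$ and $(0,1,-1)$. Otherwise $y=-v^2$, and its sequence repeats $1,-1,-1,1$. These two cases give

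$$\det\begin{pmatrix}1&-1&0\\0&1&-1\\1&-w&1\end{pmatrix}=2-w,\qquad\det\begin{pmatrix}1&-w&-w\\1&-1&w\\1&1&-1\end{pmatrix}=1-4w-w^2.$$

In (7), the two sequences repeat $1,-1,0$ and $1,0,-1,0,0,0$. They give

$$\det\begin{pmatrix}1&0&-1&0\\0&1&0&-1\\0&1&-1&0\\1&-w&0&1\end{pmatrix}=w-2.$$

None of these determinants is circular. $\square$

#### Any Number of Kernels

Divide the bank by a kernel of largest degree. If some ratio is not simple, Lemma 6 shows that its denominator $y$ is a denominator of every ratio. Multiplying by $1-y$ shows that the bank has Type I.

Otherwise the divided bank is

$$\{1,\ 1/(1-v_1),\ \dots,\ 1/(1-v_\ell)\}$$

with distinct signed monomials $v_i$. It has Type I if $\ell\le1$, and Type II if $\ell=2$.

Let $\ell\ge3$, and let $v_1$ have least degree. Apply Lemma 6 to the three kernels belonging to $v_1,v_i,v_j$. Their ratios $(v_1\,|\,v_i)$ and $(v_1\,|\,v_j)$ are not both simple, so they share a denominator. This forces $\{v_i,v_j\}=\{-v_1,v_1^2\}$, and hence $\ell=3$. Multiplying the divided bank by $1-v_1^2$ gives $\{1-v_1^2,\,1+v_1,\,1-v_1,\,1\}$, which has Type I. This completes the proof of Theorem 1. $\square$

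### Proof of Theorem 2

The dual solutions form the set $\mathcal M=\{\mu\in\mathcal B_\infty:C^\top\mu=-\nabla f(\beta^*)\}$. We first recall Hoffman's bound in the form

$$\operatorname{dist}(\mu,\mathcal M)\le\delta_N^{-1}\|C^\top\mu+\nabla f(\beta^*)\|\qquad(\mu\in\mathcal B_\infty).\tag{8}$$

Let $\hat\mu$ be the projection of $\mu$ onto $\mathcal M$. The vectors $p$ for which $\mu-\hat\mu-Cp$ is normal to $\mathcal B_\infty$ at $\hat\mu$ form a nonempty polyhedron. A minimal face of it has the form $\{p:C_Sp=(\mu-\hat\mu)_S\}$ with $S$ independent. It therefore contains a point with $\|p\|\le\|\mu-\hat\mu\|/\delta_N$. Normality gives $\|\mu-\hat\mu\|^2\le\langle p,C^\top(\mu-\hat\mu)\rangle$, which proves (8).

Write $\omega=(\beta,\mu)$, and define

$$H=\begin{pmatrix}(L+\zeta)I&-C^\top\\-C&\zeta I\end{pmatrix},\qquad\|\omega\|_H^2=\langle\omega,H\omega\rangle\ge L\|\beta\|^2.$$

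Iteration (2) reads

$$H(\omega^{(t)}-\omega^{(t+1)})=\big(\nabla f(\beta^{(t)})+C^\top\mu^{(t+1)},\ \nu-C\beta^{(t+1)}\big),\tag{9}$$

where $\nu$ is normal to $\mathcal B_\infty$ at $\mu^{(t+1)}$. Put $E_t=\|\beta^{(t)}-\beta^*\|^2+\|\beta^{(t+1)}-\beta^*\|^2$. For any saddle point $\omega^*$,

$$\begin{aligned}2\langle H(\omega^{(t)}-\omega^{(t+1)}),\omega^{(t+1)}-\omega^*\rangle&\ge2\langle\nabla f(\beta^{(t)})-\nabla f(\beta^*),\beta^{(t+1)}-\beta^*\rangle\\&\ge\alpha E_t-L\|\beta^{(t+1)}-\beta^{(t)}\|^2.\end{aligned}$$

The first inequality is monotonicity of the normal cone. The second combines smoothness between $\beta^{(t)}$ and $\beta^{(t+1)}$ with strong convexity between each of them and $\beta^*$.

Let $V_t$ be the squared $H$-distance from $\omega^{(t)}$ to the set of saddle points. Expanding the left side gives $V_{t+1}\le V_t-\alpha E_t$. The primal update gives $\|C^\top\mu^{(t)}+\nabla f(\beta^*)\|=\mathcal O(\sqrt{E_t})$. By (8) and $\delta_N\le\zeta$, we get $V_t=\mathcal O(\delta_N^{-2}E_t)$. Hence, for a constant $c>0$,

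$$\alpha E_t\le V_t\le e^{-c\delta_N^2t}V_0,\qquad V_0=\mathcal O(N+\|\beta^{(0)}-\beta^*\|^2).$$

Finally, strong convexity gives

$$P(\beta)-D(\mu)\le\frac{\|\nabla f(\beta)+C^\top\mu\|^2}{2\alpha}+\|C\beta\|_1-\langle\mu,C\beta\rangle.$$

Since $\|C\beta^*\|_1=-\langle\nabla f(\beta^*),\beta^*\rangle$, the right side at $\omega^{(t)}$ is $\mathcal O\big(E_t+(\sqrt N+\|\beta^*\|)\sqrt{E_t}\big)$. The theorem follows. $\square$

### Proof of Theorem 3

Let $S$ and $\mathbf v$ attain $\delta=\delta_N$, and extend $\mathbf v$ by zero outside $S$. There is a unit vector $\mathbf u$ with $C^\top\mathbf v=\delta\mathbf u$ and $C_S\mathbf u=\delta\mathbf v_S$. Let $\mathbf s$ equal $\operatorname{sign}(C\mathbf u)$ outside $S$ and zero on $S$, where $\operatorname{sign}0=0$. For $\mathbf y=C^\top\mathbf s$, the pair $(0,\mathbf s)$ is a saddle point.

Write $\tau=1/(1+\zeta)$ and $\sigma=1/\zeta$, and start from $(\delta\mathbf u,\mathbf s-\mathbf v)$. We claim that for $t\le1/(3\sigma\delta^2)$,

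$$\beta^{(t)}=\delta a_t\mathbf u,\qquad\mu^{(t)}=\mathbf s-b_t\mathbf v,\qquad a_t,b_t\in[1/2,1].$$

Argue by induction. The primal update gives $a_{t+1}=(1-\tau)a_t+\tau b_t\in[1/2,1]$, so $2a_{t+1}-a_t\in[0,3/2]$. Outside $S$, the dual update adds a nonnegative multiple of $C\mathbf u$ to its sign vector, and the projection undoes this. On $S$, it gives

$$b_{t+1}=b_t-\sigma\delta^2(2a_{t+1}-a_t).$$

Summing yields $1\ge b_{t+1}\ge1-\frac32\sigma\delta^2(t+1)\ge\frac12$ in the stated range, so no coordinate in $S$ is clipped. This proves the claim.

Every iterate and every average in this range has distance at least $\delta/2$ from $\beta^*=0$. Since $P$ is $1$-strongly convex, its error is at least $\delta^2/8$. $\square$

### Proof of Theorem 4

Index the samples by $|l|\le3J+2$, and put $\vartheta=2^{-J}$. Let $\mathbf x$ be the odd sequence with

$$\mathbf x_{3i+l}=\vartheta\,l\,(-2)^i\qquad(0\le i\le J,\ l=0,1,2).$$

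Let $\mathbf x_+$ and $\mathbf x_-$ be its restrictions to the positive and negative indices. Then $\|\mathbf x_\pm\|^2\le20/3$.

Define a dual vector $\mathbf v$ as follows. On the second difference centered at $\pm(3i+l)$, with $l=0,1$, its value is $(1-l/2)(-1/2)^i$. On the identity rows, its value is $1$ at $0$ and $\frac32(-1/2)^i$ at $\pm3i$ for $1\le i\le J$. All other entries are zero.

Direct substitution shows that $\|\mathbf v\|_\infty\le1$ and that $C\mathbf x$ vanishes on the support of $\mathbf v$. It also shows that $C^\top\mathbf v$ vanishes except at the two endpoints, where its modulus is $\vartheta/2$. Put

$$\mu_\pm=\operatorname{sign}(C\mathbf x)\pm\mathbf v,\qquad\mathbf y_\pm=\mathbf x+C^\top\mu_\pm.$$

Then $(\mathbf x,\mu_\pm)$ is a saddle point for $\mathbf y_\pm$. Moreover, $\|\mathbf y_\pm\|_\infty\le7$, and $\mathbf e=\mathbf y_+-\mathbf y_-$ satisfies $\|\mathbf e\|^2=2\vartheta^2$.

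Let $o$ be the second-difference row centered at $0$. We have $(C\mathbf x_\pm)_o=\pm\vartheta$, and every other nonzero entry of $C\mathbf x_\pm$ agrees with $C\mathbf x$. Hence, for $\mu\in\mathcal B_\infty$,

$$\langle C^\top(\mu_\pm-\mu),\mathbf x_\pm\rangle=\|C\mathbf x_\pm\|_1-\langle\mu,C\mathbf x_\pm\rangle\ge\vartheta(1\mp\mu_o).$$

The gap for $\mathbf y_\pm$ is therefore at least

$$D(\mu_\pm)-D(\mu)\ge\tfrac12\|C^\top(\mu_\pm-\mu)\|^2\ge\tfrac3{40}\vartheta^2(1\mp\mu_o)^2.\tag{10}$$

Let $\Delta^t=(\Delta_\beta^t,\Delta_\mu^t)$ be the difference between the two runs, so that $\Delta^0=0$. Subtract their equations (9), pair the result with $\Delta^{t+1}$, and use monotonicity as in Theorem 2. This gives

$$\|\Delta^t\|_H^2-\|\Delta^{t+1}\|_H^2\ge\|\Delta_\beta^t\|^2+\|\Delta_\beta^{t+1}\|^2-2\langle\mathbf e,\Delta_\beta^{t+1}\rangle\ge-\|\mathbf e\|^2.$$

Also $\|\Delta\|_H^2\ge\frac{\zeta}{1+\zeta}\|\Delta_\mu\|^2\ge\frac12\|\Delta_\mu\|^2$. Thus $\|\Delta_\mu^t\|^2\le4t\vartheta^2\le1$ for $t\le4^{J-1}$, and the averages also differ by at most $1$.

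Consequently, either the run on $\mathbf y_+$ has $\mu_o\le1/2$, or the run on $\mathbf y_-$ has $\mu_o\ge-1/2$. By (10), that run has gap at least $3\vartheta^2/160\ge4^{-J}/54$. $\square$

### Proof of Corollary 2

Consider data and iterates that depend on the pixel $(i,j)$ only through $i+2j\bmod n$. The iteration preserves this form. On such inputs it is the one-dimensional cyclic iteration for the kernels obtained by substituting $\nabla_h=1-z$ and $\nabla_v=1-z^2$, with the step sizes of the two-dimensional model.

Write $c=\cos\theta$ and $s=\sin\theta$. After division by $1-z$ and by the weights, the two kernels are

$$(c+s)+sz\qquad\text{and}\qquad(c-s)+cz.$$

They are coprime, because $c(c+s)-s(c-s)=1$. If the bank were tame, each root would be zero or have modulus one. For the first kernel this forces $c/s\in\{-1,-2\}$. For the second it forces $s/c\in\{1,2\}$. These conditions are incompatible, so the bank is wild.

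The cyclic convolution matrix contains all rows of the matrix that defines $\delta_n$. The construction in Theorem 3 allows arbitrary rows outside $S$ and any fixed steps $\tau\le1$ and $\sigma$. It therefore keeps $\|\beta^{(t)}-\beta^*\|$ at no less than half its initial value for $\Omega(\delta_n^{-2})=e^{\Omega(n)}$ iterations. $\square$
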